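\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Packet Drops and Freshness of Information:\\ A Short Proof of the Kavitha--Altman--Saha Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source receives updates as a Poisson stream and sends them to a destination, with IID transfer times and no storage. After each delivery it selects a scheme to follow until the next delivery: when two packets meet, drop the old packet (DOP) or drop the new packet (DNP). Kavitha, Altman and Saha studied stationary Markov randomized selections. They proved that, within this class, always using DOP minimizes the average age of information if DOP has the smaller or equal mean time between deliveries, and that always using DNP does so if its mean time is smaller by an explicit margin. We give a short proof of their full theorem. Under either scheme, the mean area below the age curve in one cycle is a simple affine function of the mean downward jump of the age, and in the long run the jumps add up to the elapsed time. Each part of the theorem then follows from one inequality. For transfer times with finite second moment, the same identities give necessary and sufficient conditions for each static policy to be optimal in this class.
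\end{abstract}

\section{Introduction}

A monitor that follows a remote process needs recent information more than it needs every packet. The age of information \cite{KYG} measures how old the monitor's latest update is, and its long run time average is the average age of information (AAoI). If the source has no storage, a packet must be lost whenever an update arrives during a transfer. Dropping the old packet (DOP) wastes the work already done, while dropping the new packet (DNP) delivers older information.

Both static schemes are well understood. In \cite{NYS} the authors compute their AAoI for Poisson arrivals and general transfer times. In \cite{IMTT} the distribution of the age is expressed through its values just before and just after deliveries, and in \cite{KKZ} the two schemes are analysed by Palm calculus. In \cite{TM} the AAoI under preemption is derived from the fact that Poisson arrivals see time averages.

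Other work allows decisions in the middle of a transfer. In \cite{BU} always preempting is shown to be optimal in a slotted model under a hazard rate condition, and \cite{LUA} gives another proof of this. In \cite{AMUCY} the authors evaluate policies that depend on the elapsed transfer time, and \cite{LIU} derives optimality equations for general causal policies. These policy classes and hypotheses differ from the ones considered here.

Our subject is the main theorem of Kavitha, Altman and Saha \cite[Theorem 3]{KAS}. It gives conditions under which DOP or DNP is optimal among the stationary Markov randomized (SMR) policies that choose one of the two schemes at each delivery. Their proof, the only earlier one known to us, first computes two moments of the time between deliveries under DOP. It then solves for the stationary probabilities of the schemes, obtains a formula for the AAoI of each policy, bounds this formula below by two rational functions, and determines the signs of their derivatives.

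We replace these calculations with one comparison: \emph{the area below the age curve is measured against the downward jump of the age}. The proof needs no formula for the second moment under DOP, no explicit stationary distribution and no differentiation. It uses no result of \cite{KAS}. When the transfer times have finite second moment, it also shows exactly when each static policy is optimal among SMR policies.

The tools are classical. The identity for DOP rests on the Poisson compensation formula, which underlies \cite{Wolff}, and is close in spirit to \cite{TM}. The balance between jumps and elapsed time is an instance of rate conservation \cite{Miyazawa}. The final step can be read as an average cost verification argument \cite{Ross} with a relative value function linear in the age; such a function appears for a system without preemption in \cite[Corollary 1]{LIU}. Our contribution is to combine these tools into a short proof.

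Section \ref{sec:system} describes the system and derives one identity for each scheme. Section \ref{sec:control} applies the identities to controlled drops.

\medskip\noindent
\textbf{Notation.} $T$ is a typical transfer time, with law $F$, and $\xi$ is an independent exponential variable with rate $\lambda$. We write $E[Y;B]$ for $E[Y1_B]$ and omit the cycle number when only one cycle is involved. As in \cite{KAS},
\[
\gamma:=P(T\le\xi)=E[e^{-\lambda T}],\qquad \rho:=\lambda E[T],\qquad
d_n:=\frac1\lambda+E[T],\qquad d_o:=\frac1{\lambda\gamma}.
\]

\section{System with losses, areas and jumps}\label{sec:system}

Packets arrive as a Poisson process with rate $\lambda>0$. Their transfer times are IID, independent of the arrivals, finite, nonnegative and not identically zero. We take $E[T^2]<\infty$ in the derivations; the remaining case is covered at the end of the proof of Theorem \ref{thm:main}. At time $0$ the source is idle and the age is finite.

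\subsubsection*{Age and cycles}
The age $G(t)$ is the time elapsed since the arrival of the most recently delivered packet. The AAoI is the almost sure limit
\[
\bar a:=\lim_{t\to\infty}\frac1t\int_0^tG(u)\,du,
\]
whose existence is shown below.

A \emph{cycle} runs from one delivery to the next. Consider a cycle that starts with age $g$, and measure time from its start. Let $L$ be its length and $S$ the arrival time of the packet that it delivers. The age climbs to $g+L$ and then falls to $G':=L-S$. The \emph{area} and the \emph{jump} of the cycle are therefore
\begin{equation}\label{eq:AJ}
A:=\int_0^L(g+t)\,dt,\qquad J:=g+L-G'=g+S .
\end{equation}
With $g$ fixed, $E_n$ and $E_o$ denote expectations for a cycle run under DNP and DOP respectively.

\subsection{Dropping the new packets (DNP)}\label{sec:DNP}

The first packet to arrive is delivered. Thus $S=\xi$, $L=\xi+T$, and $G'$ has law $F$. Hence $E_n[L]=d_n$, $E_n[J]=g+1/\lambda$, and
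\[
E_n[A]=g\,d_n+\tfrac12E[(\xi+T)^2]=d_n\Big(g+\frac1\lambda\Big)+\tfrac12E[T^2].
\]
In other words,
\begin{equation}\label{eq:DNP}
\boxed{E_n[A]=d_n\,E_n[J]+\sigma\,E_n[L]}\qquad\text{with }\ \sigma:=\frac{E[T^2]}{2d_n}.
\end{equation}

\subsection{Dropping the old packets (DOP)}\label{sec:DOP}

Let $\tau_1<\tau_2<\cdots$ be the arrival times, $T_i$ the transfer times, and $\xi_i:=\tau_{i+1}-\tau_i$. Each arrival displaces the packet in transfer, so the delivered packet is number $N:=\min\{i\ge1:T_i\le\xi_i\}$. Thus $S=\tau_N$ and $G'=T_N$, and almost surely the arrivals in $(0,L]$ are $\tau_1,\dots,\tau_N$.

We use the Poisson compensation formula \cite[Chapter II]{Bremaud}: if $H$ is nonnegative and left continuous, and $H(t)$ is determined by the arrivals up to $t$ and their transfer times, then $E\sum_iH(\tau_i)=\lambda E\int_0^\infty H(t)\,dt$.

The pair $(T_i,\xi_i)$ is independent of $(\tau_i,1_{\{N\ge i\}})$. So for continuous $f\ge0$,
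\begin{equation}\label{eq:key}
E_o[f(S)]=\sum_{i\ge1}E_o[f(\tau_i);N=i]
=\gamma\sum_{i\ge1}E_o[f(\tau_i);N\ge i]
=\gamma\lambda\,E_o\int_0^Lf(t)\,dt ,
\end{equation}
where the last step is the compensation formula\footnote{This step can also be checked directly. For $h\ge0$ and $c\in[0,\infty]$, both $E[h(\xi);\xi<c]$ and $\lambda E\int_0^{\min(\xi,c)}h(u)\,du$ equal $\int_0^c\lambda e^{-\lambda u}h(u)\,du$. Apply this to $\xi_i$ on $\{N\ge i\}$, conditionally on $\tau_i$ and $T_i$, with $h=f(\tau_i+\cdot)$ and $c=T_i$. Then sum over $i\ge0$, taking $\tau_0=0$ and $T_0=\infty$.} with $H(t)=f(t)1_{\{t\le L\}}$. The choice $f=1$ gives $E_o[L]=d_o$, and the choice $f(t)=g+t$ gives
\begin{equation}\label{eq:DOP}
\boxed{E_o[A]=d_o\,E_o[J].}
\end{equation}

By the same independence, $G'=T_N$ has the law of $T$ given $T\le\xi$, namely $F_o(dt):=\gamma^{-1}e^{-\lambda t}F(dt)$. Taking expectations in $J=g+L-G'$, we get
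\begin{equation}\label{eq:jump}
E_o[J]=g+\kappa\,E_o[L]\qquad\text{with }\ \kappa:=1-\lambda E[Te^{-\lambda T}].
\end{equation}

\section{Controlled drops}\label{sec:control}

An SMR policy is a Borel function $\alpha:[0,\infty)\to[0,1]$. A cycle that starts with age $g$ is run entirely under DNP with probability $\alpha(g)$, and entirely under DOP otherwise. We write $\bar a(\alpha)$ for the resulting AAoI. The static policies $\alpha\equiv0$ and $\alpha\equiv1$ have AAoI $\bar a_{DOP}$ and $\bar a_{DNP}$. The threshold policies of \cite[Theorems 1 and 2]{KAS} are the special case in which $\alpha$ is the indicator of a half line.

\subsection{Transitions}\label{sec:trans}

We need only the existence of long run averages, for which we use the ergodic theorem under Doeblin's condition \cite[Theorems 16.0.2 and 17.0.1]{MT}. Suppose that a Markov chain $\{Z_k\}$ satisfies $P^m(z,\cdot)\ge\varepsilon\nu$ for all $z$, for some $m\ge1$, $\varepsilon>0$ and probability law $\nu$. Then it has a unique stationary law $\pi$, and $k^{-1}\sum_{l\le k}h(Z_l)\to E_\pi[h]$ almost surely, from every initial state and for every $\pi$-integrable $h$.

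Let $Z_k$ record the initial age $G$, the scheme, the length $L$ and the final age $G'$ of cycle $k$. The arrivals start afresh at each delivery, so $\{Z_k\}$ is a Markov chain whose next state depends only on the current final age. Whatever the past, the next final age has a law that is a mixture of $F$ and $F_o$, and both of these dominate $\gamma F_o$. So Doeblin's condition holds with $m=2$ and $\varepsilon=\gamma$, where $\nu$ is the law of a cycle whose initial age is drawn from $F_o$.

\subsection{Analysis}\label{sec:analysis}

Under $\pi$ the ages $G$ and $G'$ have the same law, a mixture of $F$ and $F_o$, which has finite mean. By Section \ref{sec:system}, $L$, $J$ and $A$ are then integrable. If $t$ lies in cycle $k+1$, then
\begin{equation}\label{eq:sandwich}
\frac{A_1+\dots+A_k}{L_1+\dots+L_{k+1}}\le\frac1t\int_0^tG(u)\,du\le\frac{A_1+\dots+A_{k+1}}{L_1+\dots+L_k}.
\end{equation}
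The ergodic theorem and the relation $J=L+G-G'$ now give
\begin{equation}\label{eq:avg}
\bar a(\alpha)=\frac{E_\pi[A]}{E_\pi[L]}\ \text{ a.s.},\qquad\text{and}\qquad E_\pi[J]=E_\pi[L].
\end{equation}

\subsection{Optimality of the static policies}

By \eqref{eq:avg}, a lower bound on the mean area in terms of $J$ and $L$, valid for both schemes and every initial age, bounds the AAoI of all SMR policies at once. Identities \eqref{eq:DNP} and \eqref{eq:DOP} supply such bounds, and yield the theorem of \cite{KAS} (proof in Appendix A).

\begin{thm}[Kavitha, Altman and Saha]\label{thm:main}
Consider the system of Section \ref{sec:system}, with no moment assumption on $T$.

\noindent a) If $d_n\ge d_o$, then DOP is optimal among SMR policies:
\[
\min_\alpha\bar a(\alpha)=\bar a_{DOP}=d_o .
\]
b) If $d_n<d_o$ and
\begin{equation}\label{eq:cond}
\rho\,\frac{E[T^2]}{2E[T]}\le(1+\rho)(d_o-d_n)\big(1-\lambda E[Te^{-\lambda T}]\big),
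\end{equation}
then DNP is optimal among SMR policies:
\[
\min_\alpha\bar a(\alpha)=\bar a_{DNP}=d_n+\sigma .
\]
\end{thm}

\subsection{Exact conditions}

The case in which $d_n<d_o$ but \eqref{eq:cond} fails is studied numerically in \cite{KAS}. Our identities also decide whether a static policy is optimal in that case (proof in Appendix A). This result is not needed for Theorem \ref{thm:main}.

\begin{thm}\label{thm:exact}
Suppose $E[T^2]<\infty$ and $\delta:=d_o-d_n>0$. Put
\[
\theta_o:=\frac{\sigma d_n}{\delta}-\frac1\lambda,\qquad
\theta_n:=d_o\Big(\frac\sigma\delta-\kappa\Big).
\]
Among SMR policies, DOP is optimal if and only if $T\le\theta_o$ almost surely, and DNP is optimal if and only if $T\ge\theta_n$ almost surely.
\end{thm}

For transfer times with finite second moment, this has two consequences.
\begin{itemize}
\item When $d_n<d_o$, condition \eqref{eq:cond} says that $\theta_n\le0$. It is therefore also necessary for the optimality of DNP whenever $0$ lies in the support of $T$.
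\item If $T$ is unbounded, DOP is optimal if and only if $d_n\ge d_o$. In particular, DOP is not exactly optimal in the Erlang example of \cite[Figure 3]{KAS}, where $d_n<d_o$ and the plot suggests that it is. The improvement comes only from ages beyond $\theta_o$, so it need not be visible numerically.
\end{itemize}

\section{Conclusions}

With Poisson arrivals, the mean area of a DOP cycle is $d_o$ times its mean jump. The mean area of a DNP cycle is $d_n$ times its mean jump plus $\sigma$ times its mean length. Since jumps and elapsed time balance, the optimality conditions of \cite{KAS} reduce to a comparison of these coefficients. The results concern SMR policies that fix the scheme for a whole cycle, and make no claim about policies that decide during a transfer.

\section*{Appendix A: Proofs}

\textbf{Proof of Theorem \ref{thm:main}:} First let $E[T^2]<\infty$.

\smallskip\noindent
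a) Since $d_n\ge d_o$, identity \eqref{eq:DNP} gives $E_n[A]\ge d_oE_n[J]$. Under DOP the same relation holds with equality, by \eqref{eq:DOP}. Averaging over the initial age and the scheme gives $E_\pi[A]\ge d_oE_\pi[J]$. By \eqref{eq:avg}, $\bar a(\alpha)\ge d_o$, with equality for $\alpha\equiv0$.

\smallskip\noindent
b) After division by $1+\rho=\lambda d_n$, condition \eqref{eq:cond} reads $\sigma\le(d_o-d_n)\kappa$. By \eqref{eq:DOP}, \eqref{eq:jump} and $g\ge0$,\footnote{Discarding the term $(d_o-d_n)g$ is also the step behind the lower bound function used for this case in \cite{KAS}.}
\[
E_o[A]=d_nE_o[J]+(d_o-d_n)\big(g+\kappa E_o[L]\big)\ \ge\ d_nE_o[J]+\sigma E_o[L].
\]
Under DNP the same relation holds with equality, by \eqref{eq:DNP}. Averaging gives $E_\pi[A]\ge d_nE_\pi[J]+\sigma E_\pi[L]$. By \eqref{eq:avg}, $\bar a(\alpha)\ge d_n+\sigma$, with equality for $\alpha\equiv1$.

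\smallskip\noindent
\emph{Infinite second moment.} This case can occur only in a). Sections \ref{sec:DOP} and \ref{sec:trans} use no moment of $T$, and $F_o$ always has finite mean. So if DNP has probability zero under $\pi$, as it does for $\alpha\equiv0$, then \eqref{eq:avg} still holds and $\bar a(\alpha)=d_o$.

Otherwise $E_\pi[A]\ge E_\pi[L^2]/2=\infty$, and we show that $\bar a(\alpha)=\infty$. The ergodic theorem extends to nonnegative functions by truncation, so for $E_\pi[L]<\infty$ this follows from \eqref{eq:sandwich}. For $E_\pi[L]=\infty$, only $o(t)$ cycles begin by time $t$. In each of them the age stays below any given level $K$ for at most $K$ time units. The lower limit of the time average is therefore at least $K$, for every $K$. \eop

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:exact}:} Equations \eqref{eq:DNP}, \eqref{eq:DOP}, \eqref{eq:jump} and \eqref{eq:avg}, together with $E_n[J]=g+1/\lambda$, give for every $\alpha$
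\begin{align*}
\big(\bar a(\alpha)-d_o\big)E_\pi[L]&=E_\pi[A-d_oJ]
=\delta\,E_\pi\big[\alpha(G)\,(\theta_o-G)\big],\\
\big(\bar a(\alpha)-d_n-\sigma\big)E_\pi[L]&=E_\pi[A-d_nJ-\sigma L]
=\delta\,E_\pi\big[(1-\alpha(G))\,(G-\theta_n)\big].
\end{align*}
In particular $\bar a_{DOP}=d_o$ and $\bar a_{DNP}=d_n+\sigma$. For every $\alpha$, the stationary law of $G$ is a mixture of $F$ and $F_o$, so it has the same null sets as $F$.

If $T\le\theta_o$ almost surely, the first line is nonnegative for every $\alpha$. If not, it is strictly negative for $\alpha(g)=1_{\{g>\theta_o\}}$. Likewise, if $T\ge\theta_n$ almost surely, the second line is nonnegative for every $\alpha$. If not, it is strictly negative for $\alpha(g)=1_{\{g\ge\theta_n\}}$. \eop

\end{document}
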